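# BLACK-BOX ATTACKS VIA SIGN ORACLE: THE PRICE IS THE BANACH–MAZUR DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how much distortion an attacker loses by seeing only the labels of a classifier. For every norm on $\mathbb R^d$, the loss is the Banach–Mazur distance $D$ from that norm to Euclidean space, up to logarithmic factors. The benchmark is any white-box attack whose trajectories have bounded density with respect to the data, a condition that excludes backdoors. For every known data distribution with finite variance and every classifier, $O(d\log d)$ label queries match this benchmark within a factor $O(D)$. Conversely, for every norm, $T$ queries must lose a factor $\Omega(D/(\log d\,\log^3T))$, already on Gaussian data. Thus hiding a model costs the attacker a constant factor in $\ell_2$, and a factor $\tilde\Theta(\sqrt d)$ in $\ell_\infty$. In particular, there are networks that one sign-gradient step of size $O(1/\sqrt d)$ defeats, while every polynomial-query label-only attack needs $\ell_\infty$ distortion $1/\mathrm{polylog}(d)$.

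## 1 INTRODUCTION

A leading application of zeroth-order (ZO) optimization is the search for adversarial examples against a model that can only be queried. The hope is that queries can substitute for access to the weights. Liu et al. (2019) pursued this hope for the fast gradient sign method (Goodfellow et al., 2015). Their algorithm, ZO-signSGD, takes the sign of a gradient estimated from function values. Later attacks use only the predicted label, which is the sign of a margin (Cheng et al., 2020; Chen et al., 2020).

The guarantee for ZO-signSGD concerns stationarity of an attack loss. It does not say that an adversarial example is found, or how its distortion compares with that of a white-box attack. This comparison also matters to defenders, who use black-box attacks to test claims of robustness (Athalye et al., 2018). We ask whether a label-only attack can match a white-box attack on *every* classifier. The answer depends on the norm, and the geometry of sign-based methods is the worst case.

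**Contributions** Our results are as follows.

- We give an attack with $O(d\log d)$ label queries that is within a factor $O(D)$ of the white-box distortion, classifier by classifier (Theorem 1). It needs no smoothness of the classifier, and no isoperimetry, convexity or independence of the data.
- We prove a matching lower bound for every norm (Theorem 2). It deteriorates only polylogarithmically with the number of queries.
- In $\ell_\infty$, we separate function values from their signs. One sign step built from $d+1$ values reaches a distortion that needs $\exp(d^{\Omega(1)})$ labels (Corollary 2).
- For Gaussian data, we give an explicit attack that competes with all adversarial examples outside a set of small measure (Theorem 3).

**Related work** Label-only attacks include the Boundary Attack (Brendel et al., 2018), Sign-OPT (Cheng et al., 2020), HopSkipJump (Chen et al., 2020) and GeoDA (Rahmati et al., 2020). The available analyses assume a regular decision boundary.

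The closest guarantees for arbitrary classifiers come from computational concentration of measure. Etesami et al. (2020) treat product distributions in Hamming distance, and Beigi et al. (2025) treat Gaussians in $\ell_2$. Both use polynomially many queries to reach the concentration radius of the distribution, which can far exceed the robustness of the given classifier.

On the negative side, Głuch & Urbanke (2021) bound query complexity through the entropy of decision boundaries, and Goldwasser et al. (2022) plant adversarial examples in a hidden set of negligible probability. To our knowledge, no earlier work gives a distribution-free comparison with white-box attacks or identifies the role of the norm.

## 2 WHITE-BOX ATTACKS & THEIR CONNECTION TO NORM GEOMETRY

In this section, we define the two kinds of attack and the quantity that separates them.

**Preliminaries on label-only attacks** Let $\mu$ be the data distribution on $\mathbb R^d$, $d\ge2$. Let $A$ be the set of inputs that receive a label the attacker wants. A *$T$-query attack* knows $\mu$ and the norm $\|\cdot\|$. It receives $X\sim\mu$, asks at most $T$ adaptive, randomized questions "is $y\in A$?", and outputs a point $Y$. It *succeeds at radius $R$* if $Y\in A$ and $\|Y-X\|\le R$. Only queries are counted.

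**A benchmark without backdoors** No such attack can compete with $\mathrm{dist}(X,A)$. Adding a random countable dense set to $A$ makes this distance zero and almost surely changes no answer. We therefore compete with attacks that stay where the data are.

**Definition 1** *An $(r,\kappa)$-attack is a random path $(X_s)_{s\in[0,1]}$ with $X_0=X\sim\mu$ such that, for all $s,s'$,*
$$\|X_s-X_{s'}\|\le r|s-s'|,\qquad \mathrm{law}(X_s)\le\kappa\mu. \tag{1}$$
*It may depend on $A$ arbitrarily. It succeeds if $X_1\in A$.*

These paths are Lipschitz test plans in the sense of Ambrosio et al. (2014). Relabeling a set of measure $\beta$ lowers their success probability by at most $\kappa\beta$. The vulnerability they exploit therefore cannot be removed by a small change of the classifier.

**Attacks meet the Banach–Mazur distance** Let $D$ be the least number for which some Euclidean norm $|\cdot|$ satisfies
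$$|v|/D\le\|v\|\le|v|\qquad\text{for all }v. \tag{2}$$
Unless stated otherwise, we use coordinates in which $|\cdot|$ is standard. John's theorem gives $D\le\sqrt d$. For $\ell_p$ one has $D=d^{|1/2-1/p|}$, and for the spectral norm on square matrices $D=d^{1/4}$.

## 3 WITNESS FLOW FOR BLACK-BOX ATTACKS

**Direction estimation via sign oracle** Fix $\tau>0$, and put $\sigma^2=\tau/d$ and $\nu=\mu*\mathcal N(0,\sigma^2I)$. Let $P_t$ be the Langevin semigroup of $\nu$, with generator $\Delta+\nabla\log\nu\cdot\nabla$. Define
$$f_t^w=P_t\Big(\frac{d\mathcal N(w,\sigma^2I)}{d\nu}\Big),\qquad g_t(y)=\int_Af_t^w(y)\,\mu(dw). \tag{3}$$
The probability measure $f_t^w(y)\mu(dw)$ is the posterior of a data point $w$, given that noise and diffusion took it to $y$. It does not depend on $A$. The routine $\mathrm{Witness}(t,y)$ samples from it until the oracle confirms $w\in A$. This takes $1/g_t(y)$ queries on average.

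---

**Algorithm 1** Witness flow

1. Input: $X$, time $\tau$, budget $T$. Set $N=2d\log(6d)$.
2. Set $Y_\tau=X+\sigma\zeta$ with $\zeta\sim\mathcal N(0,I)$, and $W\leftarrow\mathrm{Witness}(\tau,Y_\tau)$.
3. Let $t$ decrease from $\tau$ to $0$, following
$$dY_t/dt=-\nabla\log f_t^W(Y_t). \tag{4}$$
At each point $t$ of an independent Poisson process of rate $N/\tau$, refresh $W\leftarrow\mathrm{Witness}(t,Y_t)$.
4. Output the last witness $W$. Abort if more than $T$ queries are needed.

---

**Motivations of witness flow.** The mean velocity in (4) is $-\nabla\log g_t$. This is the heat-flow transport of Otto & Villani (2000) and Kim & Milman (2012). Writing a velocity as a posterior mean is the idea of flow matching (Lipman et al., 2023), and posterior samples drive the diffusion models of De Bortoli et al. (2025).

**Technical challenges beyond gradient estimation** First, the mean velocity may be unstable, so one cannot estimate it and track the errors. Algorithm 1 instead preserves the intended law of $Y_t$ exactly, at any refresh rate. Second, the diffusion need not mix. We show that it still detects $A$ from nearly every input that a white-box attack can move into $A$.

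## 4 DISTORTION ANALYSIS OF LABEL-ONLY ATTACKS

We begin with the upper bound, under two assumptions.

**A1:** $\mu$ has a finite second moment.

**A2:** $A$ is a Borel set with $p:=\mu(A)>0$.

If $p=0$, no $(r,\kappa)$-attack succeeds with positive probability, so requiring $p>0$ loses nothing.

**Proposition 1** *Under A1 and A2, for every $(r,\kappa)$-attack and every $\beta>0$,*
$$\mathbb P\big(X_1\in A,\ g_\tau(Y_\tau)<\beta\big)\le2\kappa\beta+\frac{\kappa D^2r^2}{\tau\beta^2}. \tag{5}$$

**Proof:** See Appendix 1. □

Thus white-box success usually forces $g_\tau(Y_\tau)$ to be large. The next result shows that Algorithm 1 is cheap and accurate on such inputs.

**Proposition 2** *Under A1 and A2, run Algorithm 1 without a budget, and let $Q$ be its number of queries. Then*
$$\mathbb E[g_\tau(Y_\tau)\,Q]=N+1,\qquad \mathbb E\big[g_\tau(Y_\tau)\,|W-X|^2\big]\le16\tau. \tag{6}$$

**Proof:** See Appendix 2. □

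**Theorem 1** *Assume A1, and let $r>0$, $\kappa\ge1$ and $\eta\in(0,1)$. For a suitable $\tau$ and $T=O(\kappa\eta^{-2}d\log d)$, the following holds for every Borel set $A$ and every $(r,\kappa)$-attack:*
$$\mathbb P\big(X_1\in A,\ \text{Algorithm 1 fails at radius }400\kappa^2\eta^{-5/2}Dr\big)\le\eta. \tag{7}$$

**Proof:** See Appendix 3. □

Algorithm 1 simply replaces the norm by its best Euclidean approximation. One might expect to do better by using the norm, for instance by taking signs in $\ell_\infty$. We show that this is impossible in general. The reason is that the most expensive and the cheapest directions can be given identical second moments. This property of the optimal ellipsoid goes back to Ader (1938); see Grundbacher & Kobos (2024).

**Proposition 3** *If $D>1$, there are symmetric random vectors $a,b$, each supported on at most $d^2$ antipodal pairs, such that $|a|=|b|=1$ and*
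$$|\langle a,v\rangle|\le\|v\|\ \text{ for all }v,\qquad \|b\|=1/D,\qquad \mathbb E\,aa^\top=\mathbb E\,bb^\top=:M. \tag{8}$$

**Proof:** See Appendix 4. □

**Theorem 2** *For every $\eta\in(0,1)$ there are constants $\kappa,c>0$ with the following property. Take any norm and any $T\ge2$ such that*
$$\alpha:=\frac{cD}{\log d\,\log^3T}\ge1. \tag{9}$$
*Then there are a Gaussian $\mu$ and a radius $r$ such that, for every $T$-query attack, some finite union of polytopes $A$ satisfies:*

*(i) $\mu(A)\le3/4$;*

*(ii) some $(r,\kappa)$-attack succeeds with probability at least $1-\eta$;*

*(iii) $\mathbb P(X\notin A,\ \text{the $T$-query attack succeeds at radius }\alpha r)\le\eta$.*

**Proof:** See Appendix 5. □

Each polytope has many facets with expensive normals, which form a *gate*, and one facet with a cheap normal. A typical input lies inside a few gates but on the wrong side of their cheap facets. By (8), a query far enough away to cross an unknown cheap facet almost certainly leaves its gate. Hiding structure behind many random conjunctions is an idea from monotonicity testing (Belovs & Blais, 2016; Chen et al., 2017), which builds on Talagrand (1996).

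To combine the theorems, fix a sufficiently large absolute constant $\kappa$. Let $\mathrm{price}_T$ be the infimum of all $\alpha$ with the following property. For every $\mu$ satisfying A1 and every $r$, some $T$-query attack has
$$\mathbb P(X_1\in A,\ \text{it fails at radius }\alpha r)\le0.1$$
for all $A$ and all $(r,\kappa)$-attacks.

**Corollary 1** *There are absolute constants $c,C>0$ such that, for every norm and every $T\ge Cd\log d$,*
$$\frac{cD}{\log d\,\log^3T}\le\mathrm{price}_T\le CD. \tag{10}$$
*For the Euclidean norm, a constant price requires $T=\Omega(d)$.*

**Proof:** See Appendix 6. □

Two conclusions follow from (10). First, polynomially many labels match white-box attacks up to polylogarithmic factors exactly when the norm is polylogarithmically close to Euclidean. Second, raising the budget from $d\log d$ to any polynomial improves the worst-case price by at most $O(\log^4d)$.

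## 5 VARIANTS FOR SIGN STEPS AND GAUSSIAN DATA

In $\ell_\infty$ the lower bound improves, and the white-box attack is the fast gradient sign method.

**Corollary 2** *Let $\|\cdot\|=\|\cdot\|_\infty$, $\mu=\mathcal N(0,I)$ and $T\ge2$. For constants $c,C$ depending only on $\eta$, put*
$$r=C/\sqrt d,\qquad R=c/(\sqrt{\log d}\,\log^2T).$$
*If $r\le R$, the conclusion of Theorem 2 holds with $R$ in place of $\alpha r$. Moreover, $A=\{F>0\}$ for a continuous piecewise linear $F$, and the white-box attack sends almost every input that it moves to $x+r\,\mathrm{sign}(\nabla F(x))$.*

**Proof:** See Appendix 7. □

Such an $F$ is a ReLU network. With a small enough difference step, $d+1$ values of $F$ give its gradient and hence the attack. With only the signs of these values, reaching radius $d^{-\gamma}$ for $0<\gamma<1/2$ takes $\exp(\tilde\Omega(d^{\gamma/2}))$ queries.

For polynomial $T$, the random network in the proof has quasi-polynomial expected size. Its size must grow with $T$, because a small network can be learned from random labels and $(r,\kappa)$-attacks transfer between nearby classifiers.

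Algorithm 1 is efficient in queries, but it may be expensive to compute. For Gaussian data there is an explicit version. Choose affine coordinates in which $\mu=\mathcal N(0,I)$ and the Euclidean norm of (2) is $(\sum_i\omega_i^2v_i^2)^{1/2}$. Put
$$\Theta=\mathrm{diag}\big(\min\{\pi/2,\ Dr/\omega_i\}\big),\qquad C_t=\cos(t\Theta),\qquad S_t=\sin(t\Theta).$$
Start from $y_0=X$. For $k=0,\dots,d-1$, draw $z\sim\mathcal N(0,I)$ until $C_{1-k/d}\,y_k+S_{1-k/d}\,z\in A$, and set
$$y_{k+1}=C_{1/d}\,y_k+S_{1/d}\,z. \tag{11}$$
Output $y_d$, which is the last accepted query. The rotation is the one in the Maurey–Pisier proof of Gaussian concentration (Pisier, 1986).

**Theorem 3** *Let $\mu$ be a nondegenerate Gaussian, $r>0$ and $\beta,\eta\in(0,1/2)$. Every Borel set $A$ has a subset $A'$ with $\mu(A\setminus A')\le\beta$ such that (11), stopped after $T=\lceil2ed/(\eta\beta^2)\rceil$ queries, satisfies*
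$$\mathbb P\Big(\mathrm{dist}_{\|\cdot\|}(X,A')<r,\ \text{the attack fails at radius }CDr\sqrt{\log(1/(\eta\beta))}\Big)\le\eta,$$
*where $C$ is an absolute constant.*

**Proof:** See Appendix 8. □

## 6 CONCLUSION

Against white-box attacks that stay on the data, the price of a label-only oracle is the Banach–Mazur distance of the norm to Euclidean space, up to logarithmic factors. Euclidean robustness of this kind can therefore be audited from labels with nearly linearly many queries. In $\ell_\infty$, such an audit can overestimate the robust radius by a factor $\tilde\Theta(\sqrt d)$. The exact dependence of the price on $T$ remains open, as does the best dependence on $\kappa$ and $\eta$.

# APPENDIX

We use two standard facts.

**(F1)** (Grigor'yan, 2009; Bakry et al., 2014.) Let $\nu$ be a probability measure on $\mathbb R^d$ with a smooth positive density. Then $P_t$ is self-adjoint on $L^2(\nu)$, has a positive kernel, and fixes constants. Its Dirichlet form is $\int|\nabla f|^2d\nu$ on $H^1(\nu)$. For $f\in L^2(\nu)$, the function $P_tf$ is smooth for $t>0$ and solves the associated heat equation. If $f$ is also a probability density, then with $\mathrm{Ent}(f)=\int f\log f\,d\nu$,
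$$\int_0^\tau\!\!\int|\nabla\log P_tf|^2\,P_tf\,d\nu\,dt=\mathrm{Ent}(f)-\mathrm{Ent}(P_\tau f). \tag{12}$$

**(F2)** (Ambrosio et al., 2008, Proposition 8.1.8.) Let a weakly continuous curve of probability measures $\rho_t$, on a compact time interval, solve $\partial_t\rho_t+\mathrm{div}(\rho_tV_t)=0$. Suppose that $V$ is smooth and $\iint|V_t|\,d\rho_t\,dt<\infty$. Then the flow of $V$ exists from almost every initial point and transports the initial measure to each $\rho_t$.

In (3), the density of $\nu$ is at least $c\exp(-(|y|+c')^2/(2\sigma^2))$ for some $c,c'>0$. Hence $f_0^w\in L^2(\nu)$. By Tonelli's theorem, $\int f_t^w\mu(dw)=1$ and $g_t=P_tg_0$. Also $0<g_t\le1$ and $\int g_t\,d\nu=p$.

## 1 PROOF OF PROPOSITION 1

Let $\phi=g_0\mathbf 1\{g_\tau\le2\beta\}$. With inner products in $L^2(\nu)$,
$$\Big(\int\phi\,d\nu\Big)^2\le\int(P_{\tau/2}\phi)^2d\nu=\langle\phi,P_\tau\phi\rangle\le\langle\phi,g_\tau\rangle\le2\beta\int\phi\,d\nu. \tag{13}$$
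Since $\mathrm{law}(X_1)\le\kappa\mu$ and $\zeta$ is independent of the path,
$$\mathbb P\big(X_1\in A,\ g_\tau(X_1+\sigma\zeta)\le2\beta\big)\le\kappa\int\phi\,d\nu\le2\kappa\beta. \tag{14}$$

The spectral theorem gives $\int|\nabla g_\tau|^2d\nu\le\sup_{x\ge0}xe^{-2\tau x}\le1/\tau$. The path $X_s+\sigma\zeta$ has Euclidean speed at most $Dr$, and its marginals are at most $\kappa\nu$. Therefore
$$\mathbb E\big(g_\tau(X_1+\sigma\zeta)-g_\tau(Y_\tau)\big)^2\le D^2r^2\int_0^1\mathbb E|\nabla g_\tau(X_s+\sigma\zeta)|^2ds\le\frac{\kappa D^2r^2}{\tau}.$$
On the event in (5), either the event in (14) occurs or this difference exceeds $\beta$. Markov's inequality finishes the proof. □

## 2 PROOF OF PROPOSITION 2

**Energy.** We first show that
$$J:=\int\!\!\int_0^\tau\!\!\int|\nabla\log f_t^w|^2f_t^w\,d\nu\,dt\,\mu(dw)\le\frac d2\log(6d)=\frac N4. \tag{15}$$
Let $Z_0=X+\sigma\zeta$, and let $Z_t$ be the Langevin diffusion started there. Each $Z_t$ has law $\nu$. By reversibility, its law given $X=w$ is $f_t^w\nu$. The differential entropy $\mathsf h$ of $\nu$ is finite, since $\nu$ has a bounded density and a finite second moment. By (12), in terms of mutual information,
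$$J=I(X;Z_0)-I(X;Z_\tau)=\mathsf h(Z_\tau\mid X)-\mathsf h(Z_0\mid X).$$
Each coordinate function $\ell$ lies in $H^1(\nu)$ and satisfies
$$\mathbb E(\ell(Z_\tau)-\ell(Z_0))^2=2\langle\ell,\ell-P_\tau\ell\rangle\le2\tau.$$
Thus $\mathbb E|Z_\tau-X|^2\le2(2d\tau+\tau)\le6d\tau$. Gaussians maximize entropy at a given second moment, so $\mathsf h(Z_\tau\mid X)\le\frac d2\log(2\pi e\cdot6\tau)$. Since $\mathsf h(Z_0\mid X)=\frac d2\log(2\pi e\tau/d)$, we obtain (15).

**Exact marginals.** Let $\tilde{\mathbb P}$ have density $g_\tau(Y_\tau)/p$ with respect to $\mathbb P$. The two measures are equivalent. Put
$$m_t(dw,dy)=p^{-1}\mathbf 1_A(w)f_t^w(y)\,\mu(dw)\,\nu(dy).$$
We claim that under $\tilde{\mathbb P}$, given the Poisson times, the current pair $(W,Y_t)$ has law $m_t$. This holds both before and after each refresh.

The claim is true after the first call at $t=\tau$. A refresh resamples $W$ from its conditional law under $m_t$, so it preserves the claim. Between refreshes, $f_t^w\nu$ solves the continuity equation with velocity $-\nabla\log f_t^w$, whose energy is finite by (12). Hence (F2), in reversed time, shows that the flow exists and preserves the claim.

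A call at time $t$ thus costs $\int g_t^{-1}(g_t/p)\,d\nu=1/p$ queries on average. The expected number of calls is $N+1$. This proves the first part of (6).

By (15), the trajectory has finite length almost surely, so $Y_0=\lim_{t\downarrow0}Y_t$ exists. As $f_t^w\to f_0^w$ in $L^1(\nu)$, the final pair $(W,Y_0)$ has law $m_0$. Consequently
$$\tilde{\mathbb E}|W-Y_0|^2=\tau,\qquad\tilde{\mathbb E}|Y_\tau-X|^2\le\tau/p. \tag{16}$$

**Drift.** Let $W_t$ be the witness with which time $t$ is reached, before any refresh at $t$. Write
$$Y_0-Y_\tau=\int_0^\tau\nabla\log g_t(Y_t)\,dt+\int_0^\tau\xi_t\,dt,\qquad\xi_t=\nabla\log f_t^{W_t}(Y_t)-\nabla\log g_t(Y_t).$$
Cauchy–Schwarz and (12), applied to $g_0/p\le1/p$, give
$$\tilde{\mathbb E}\Big|\int_0^\tau\nabla\log g_t(Y_t)\,dt\Big|^2\le\tau\log(1/p)\le\tau/p. \tag{17}$$

**Noise.** By (15) and Fubini's theorem, $\nabla g_t=\int_A\nabla f_t^w\mu(dw)$ almost everywhere. So for almost every $t$, the vector $\xi_t$ has mean zero given $Y_t$. Its second moment $e(t)$ is determined by $m_t$ and satisfies
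$$E:=\int_0^\tau e(t)\,dt\le J/p.$$
Let $\Lambda=N/\tau$, and let $S=\sum_i\xi_{t_i}$ be the sum over the Poisson times. We estimate $S$ in two ways, in the spirit of the forward–backward decomposition of Lyons & Zheng (1988).

First, condition on the Poisson times. Everything after the refresh at $t_i$ depends on the earlier trajectory only through $Y_{t_i}$. The terms of $S$ are therefore orthogonal, and $\tilde{\mathbb E}|S|^2=\Lambda E$.

Second, $\xi_t$ is predictable in the direction in which the algorithm runs. The isometry for compensated Poisson integrals gives $\tilde{\mathbb E}|S-\Lambda\int_0^\tau\xi_t\,dt|^2=\Lambda E$.

Together these yield
$$\tilde{\mathbb E}\Big|\int_0^\tau\xi_t\,dt\Big|^2\le\frac{4E}{\Lambda}\le\frac{4J\tau}{Np}\le\frac\tau p. \tag{18}$$
By (16)–(18), $W-X$ is a sum of four vectors, each with second moment at most $\tau/p$. Hence $p\,\tilde{\mathbb E}|W-X|^2\le16\tau$. □

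## 3 PROOF OF THEOREM 1

We may assume A2. Choose
$$\beta=\frac{\eta}{8\kappa},\qquad\tau=\frac{4\kappa D^2r^2}{\eta\beta^2},\qquad T=\Big\lceil\frac{4(N+1)}{\eta\beta}\Big\rceil,\qquad R^2=\frac{64\tau}{\eta\beta}.$$
None of these depends on $A$. The right side of (5) equals $\eta/2$. By (6) and Markov's inequality, each of the events
$$\{g_\tau(Y_\tau)\ge\beta,\ Q>T\},\qquad\{g_\tau(Y_\tau)\ge\beta,\ |W-X|>R\}$$
has probability at most $\eta/4$. Finally, $W\in A$, $\|W-X\|\le|W-X|$, and $R=2^{17/2}\kappa^2\eta^{-5/2}Dr$ with $2^{17/2}<400$. □

## 4 PROOF OF PROPOSITION 3

On the Euclidean unit sphere, let $U=\{\|v\|=1\}$ and $V=\{\|v\|=1/D\}$. Both sets are compact, and both are nonempty because $D$ is minimal.

Suppose that the convex hulls of $\{vv^\top:v\in U\}$ and $\{vv^\top:v\in V\}$ are disjoint. Separate them strictly, subtract a multiple of $I$, and rescale. This gives a symmetric $H$ with $v^\top Hv>1$ near $U$ and $v^\top Hv<-1$ near $V$.

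For small $\epsilon>0$, let $|v|_\epsilon^2=|v|^2+\epsilon v^\top Hv$. The ratio $\|v\|/|v|_\epsilon$ is below $1$ near $U$ by the choice of $H$, and elsewhere by compactness. In the same way it exceeds $1/D$ on the whole sphere. This contradicts the minimality of $D$.

The hulls therefore share a point $M$. Carathéodory's theorem represents $M$ by at most $d(d+1)/2\le d^2$ points of each set. Attaching random signs gives $a\in U$ and $b\in V$.

Finally, let $\phi$ be a norming functional for $a$, so that $\langle\phi,a\rangle=1$ and $\langle\phi,v\rangle\le\|v\|\le|v|$ for all $v$. Then $|\phi|\le1$, which forces $\phi=a$. □

## 5 PROOF OF THEOREM 2

**Parameters.** Let $\mu=\mathcal N(0,I)$ and $\epsilon=\eta/50$. Define $h>2$ by $\mathbb P(\mathcal N(0,1)>h)=\epsilon$. Set
$$\lambda=\frac1{2\epsilon},\qquad\delta=\epsilon^2,\qquad k=\log\frac{T+1}{\epsilon^2},\qquad L=2h+\sqrt{2\log(4d^2/\epsilon)},$$
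$$n=\Big\lceil\frac{36L^2k^2}{\delta^2}\Big\rceil,\qquad K=\Big\lceil\frac{128L^2k^2}{\delta^2}\Big\rceil,\qquad r=\frac{4h\sqrt n}{D},\qquad R=\frac{\epsilon^2L}{K}.$$
Then $R/r\ge c_\eta D/(L^2k^3)$ for some $c_\eta>0$. If $c$ in (9) is small enough, it follows that $R\ge\alpha r\ge r$ and $D\ge3$.

Let $B$ be the set of $x$ with $|\langle v,x\rangle|<L$ for every $v$ in the supports of $a$ and $b$. Define $B^-$ in the same way with $L-2h$ in place of $L$. A union bound gives $\mu(B^-)\ge1-\epsilon$.

**Cheap normals.** Let $\bar b=n^{-1/2}\sum_{l\le n}b_l$, where the $b_l$ are independent copies of $b$. For independent $a$ and $b$, (8) gives $\mathrm{tr}M^2=\mathbb E\langle a,b\rangle^2\le D^{-2}$. Hence $\mathbb E|\bar b|^2=1$ and $\mathrm{Var}|\bar b|^2\le2D^{-2}$. By Chebyshev's inequality, $\mathbb P(|\bar b|\ge1/2)\ge1/2$.

Let $u$ be $\bar b/|\bar b|$ conditioned on this event. Then $|u|=1$ and $2h\|u\|\le r$.

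**Gates.** Let $a_1,\dots,a_K$ be copies of $a$, and let $t_1,\dots,t_K$ be uniform on $[-2L,2L]$. All are independent of each other and of $u$. Put
$$\psi(x)=\min_{l\le K}\big(\langle a_l,x\rangle-t_l\big),\qquad G=\{x\in B:\psi(x)>0\}.$$
By the symmetry of $a$, for $x\in B$ and $|s|\le L$,
$$\mathbb P(\psi(x)>s)=2^{-K}\big(1-s/(2L)\big)^K. \tag{19}$$
The *cell* of $(\psi,u)$ is $\{x\in G:\langle u,x\rangle>h\}$. Take a Poisson number, with mean $\lambda2^K$, of independent pairs $(\psi_j,u_j)$. Let $A$ be the union of their cells. By (19), $\mathbb E\mu(A)\le\lambda\epsilon=1/2$.

**The key estimate.** For all $x,y\in B$, we claim that
$$2^K\,\mathbb P(x,y\in G)\cdot\mathbb P\big(\langle u,y-x\rangle\ge\delta\big)\le2e^{-k}. \tag{20}$$
Both factors are at most $1$. Put $v=y-x$ and $q=v^\top Mv$. Since $|\langle a,v\rangle|\le2L$, one gate constraint holds at both points with probability
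$$\frac12+\frac{\mathbb E\min\{\langle a,x\rangle,\langle a,y\rangle\}}{4L}=\frac12\Big(1-\frac{\mathbb E|\langle a,v\rangle|}{4L}\Big)\le\frac12\Big(1-\frac q{8L^2}\Big).$$
If $q\ge\delta^2/(16k)$, the first factor in (20) is thus at most $e^{-Kq/(8L^2)}\le e^{-k}$.

Now suppose $q<\delta^2/(16k)$. The variable $\langle\bar b,v\rangle$ is a sum of independent centered terms bounded by $2L/\sqrt n$. By (8), its variance is the same number $q$. Bernstein's inequality gives
$$\mathbb P(\langle u,v\rangle\ge\delta)\le2\,\mathbb P(\langle\bar b,v\rangle\ge\delta/2)\le2\exp\Big(-\frac{\delta^2/8}{q+L\delta/(3\sqrt n)}\Big)\le2e^{-k}.$$
This proves (20).

**Good inputs.** Let $\mathcal I(x)=\{j:x\in G_j\}$. Call $x$ *good* if:

1. $x\in B^-$;
2. no $j$ has $-R<\psi_j(x)\le R$;
3. no $j\in\mathcal I(x)$ has $h-\delta<\langle u_j,x\rangle\le h$;
4. $|\mathcal I(x)|\le\lambda/\epsilon$;
5. some $j\in\mathcal I(x)$ has $\langle u_j,x\rangle>-h$.

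We bound the failure probabilities over $X$ and the cells. Condition 1 fails with probability at most $\epsilon$. For the other conditions, restrict to $X\in B$.

- By (19), the expected number of indices violating condition 2 is $\lambda[(1+\frac R{2L})^K-(1-\frac R{2L})^K]\le\lambda\epsilon^2e^{\epsilon^2/2}\le\epsilon$.
- Since $\langle u,X\rangle$ is standard normal, the expected number violating condition 3 is at most $\lambda\delta\le\epsilon$.
- Condition 4 fails with probability at most $\epsilon$, by Markov's inequality.
- Outside a set of $x$ of measure $2\epsilon$, we have $\mathbb P_u(\langle u,x\rangle>-h)\ge1/2$. For such $x$, condition 5 fails with probability at most $e^{-\lambda/2}\le4\epsilon$.

So $X$ is good with probability at least $1-10\epsilon$.

**The white-box attack.** If $x$ is good and $x\notin A$, choose $j\in\mathcal I(x)$ maximizing $\langle u_j,x\rangle$, and set $X_s=x+2hs\,u_j$. Leave all other inputs fixed. The speed is at most $r$.

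A moved input has $-h<\langle u_j,x\rangle\le h$. Its path stays in $B$ by condition 1. Each $\psi_i$ is $1$-Lipschitz for $\|\cdot\|$ by (8), and $r\le R$. Condition 2 therefore gives $\mathcal I(X_s)=\mathcal I(x)$. Since $\langle u_j,X_1\rangle>h$, we have $X_1\in A$.

Fix $s$ and $y$. Every moved input with $X_s=y$ has the form $y-2hs\,u_j$ with $j\in\mathcal I(y)$. If there is any such input, then $|\mathcal I(y)|\le\lambda/\epsilon$. The Gaussian density at each of them is at most $e^{4h^2}$ times the density at $y$. Hence (1) holds with $\kappa=1+e^{4h^2}\lambda/\epsilon$, which depends only on $\eta$.

**The black-box attack.** Fix $x\in B$ and the coins of the attack. Call $j$ *hidden* if $x\in G_j$ and $\langle u_j,x\rangle\le h-\delta$.

Suppose that $x$ is good, $x\notin A$, and cell $j$ contains a point within distance $R$ of $x$. Then $\psi_j(x)>-R$, so $x\in G_j$ by condition 2. As $x\notin A$, condition 3 shows that $j$ is hidden. On such inputs, success requires an output in a hidden cell.

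The hidden pairs and the remaining pairs form independent Poisson processes. Run the attack on the union of the remaining cells. Its queries and output are at most $T+1$ points, independent of the hidden pairs. Points outside $B$ lie in no cell. By (20), the probability that one of these points lies in a hidden cell is at most
$$(T+1)\cdot2\lambda e^{-k}=\epsilon.$$
If none does, the run on $A$ is identical, and its output lies in no hidden cell. Averaged over $A$, the probability in (iii) is thus at most $11\epsilon$.

**Fixing the classifier.** The preceding argument used only conditions 1–3, so that average is in fact at most $4\epsilon$. Given the cells, add the probability in (iii) to the failure probability of the white-box attack. This sum has mean at most $14\epsilon$, so it exceeds $\eta$ with probability at most $14/50$. Also $\mathbb P(\mu(A)>3/4)\le2/3$. Since $14/50+2/3<1$, some realization satisfies (i)–(iii). □

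## 6 PROOF OF COROLLARY 1

The upper bound is Theorem 1 with $\eta=0.1$.

If (9) holds for $\eta=0.01$, apply Theorem 2. With probability at least $1/4-0.02>0.1$, the white-box attack succeeds while the black-box attack fails at radius $\alpha r$.

Otherwise it suffices to show that $\mathrm{price}_T\ge1/6$. Take $a\in U$ as in Appendix 4, and let $\mu=\mathcal N(0,I)$ and $A=\{\langle a,x\rangle>0\}$. Moving the slab $-3<\langle a,x\rangle\le0$ by $3a$ is a $(3,\,1+e^{9/2})$-attack. Inputs with $-3<\langle a,x\rangle<-1/2$ have measure above $0.3$, and they are at distance more than $1/2$ from $A$.

For the Euclidean claim, use this halfspace with $a$ uniform on the sphere. Given its input and coins, an attack has at most $2^T$ possible outputs. A fixed displacement of length at most $R$ has inner product at least $1/2$ with $a$ with probability at most $e^{-d/(8R^2)}$. Hence we need $2^Te^{-d/(8R^2)}\ge0.2$, which gives $T=\Omega(d)$ for constant $R$. □

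## 7 PROOF OF COROLLARY 2

In Appendix 5, take $a$ uniform on $\{\pm e_i\}$, so that $M=I/d$. Take $u$ uniform on $\{\pm d^{-1/2}\}^d$, and let $B$ and $B^-$ be the open cubes with half-sides $L$ and $L-2h$. Hoeffding's inequality gives $\mathbb P(\langle u,v\rangle\ge\delta)\le e^{-\delta^2/(2q)}$, which replaces Bernstein's inequality in (20). The rest of the proof is unchanged, with $r=2h/\sqrt d$ and the same $R$.

Now $A=\{F>0\}$ for
$$F(x)=\max_j\min\Big\{\langle u_j,x\rangle-h,\ \frac{4h}R\psi_j(x),\ \frac{4h}R\big(L-\|x\|_\infty\big)\Big\}.$$
At a moved input $x$, the terms with $j\notin\mathcal I(x)$ are at most $-4h$. The terms with $j\in\mathcal I(x)$ equal $\langle u_j,\cdot\rangle-h$ near $x$, and the largest exceeds $-2h$. Ties between distinct $u_j$ occur only on a null set. Thus $\nabla F(x)=u_j$ for the selected $j$, and $r\,\mathrm{sign}(u_j)=2hu_j$. □

## 8 PROOF OF THEOREM 3

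Let $g(x)=\mathbb P_z(C_1x+S_1z\in A)$ and $A'=A\cap\{g\ge\beta\}$. We may assume $p>0$, since otherwise $A'$ is empty. The averaging operator defining $g$ is diagonal in the Hermite basis, has nonnegative eigenvalues, and fixes constants. As in (13), this gives $\mu(A\setminus A')^2\le\beta\,\mu(A\setminus A')$.

**Reach.** Suppose that $x'\in A'$ and $\|x-x'\|\le r$. Since $\cot\Theta_{ii}\le\omega_i/(Dr)$, we have $\|S_1^{-1}C_1(x-x')\|_2\le1$. The likelihood ratio between the Gaussians defining $g(x')$ and $g(x)$ therefore has second moment at most $e$. By Cauchy–Schwarz, $g(x)\ge g(x')^2/e\ge\beta^2/e$.

**Queries.** Tilt the law of $X$ by $g(X)/p$. We claim that $y_k$ and its accepted $z$ then form a standard Gaussian pair conditioned on $C_ty_k+S_tz\in A$, where $t=1-k/d$.

This holds for $k=0$. The rotation
$$(y,z)\mapsto(C_{1/d}y+S_{1/d}z,\ -S_{1/d}y+C_{1/d}z)$$
preserves the Gaussian law and turns the condition at $t$ into the condition at $t-1/d$. Rejection sampling then resamples the second component from its conditional law, which proves the claim.

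Each step thus costs at most $1/p$ queries on average under the tilt, so $\mathbb E[g(X)Q]\le d$. It follows that $\mathbb P(g(X)\ge\beta^2/e,\ Q>T)\le\eta/2$.

**Distortion.** Return to the original law, and draw the first $T$ proposals $z_1,\dots,z_T$ in advance. If the accepted indices are $i_0<\dots<i_{d-1}$, then
$$y_d-X=(C_{1/d}^d-I)X+\sum_{k<d}C_{1/d}^{d-1-k}S_{1/d}\,z_{i_k}.$$
For each fixed choice of indices, the right side is a centered Gaussian vector with independent coordinates. Coordinate $i$ has variance
$$2\big(1-\cos^d(\Theta_{ii}/d)\big)\le\Theta_{ii}^2/d\le\frac{D^2r^2}{d\,\omega_i^2}.$$
By (2) and Gaussian concentration, its norm $\|\cdot\|$ exceeds $Dr(1+s)$ with probability at most $e^{-ds^2/2}$. There are at most $(eT/d)^d$ choices of indices. Taking $s^2=2\log(eT/d)+2\log(2/\eta)$ bounds the union by $\eta/2$, and $1+s=O(\sqrt{\log(1/(\eta\beta))})$. □
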